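# Extremum Seeking with Adaptive Dither Amplitudes: A Majority Principle in the Presence of Local Extrema

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extremum seeking with a dither amplitude that decays in proportion to a positively weighted measurement, while the center of oscillation moves at the same rate in the current dither direction. No assumption is made on a locally averaged objective function. We obtain three results. 1) For scalar steady-state optimization of a stable plant with slow dither and slow adaptation, the limit point is given by an explicit formula, up to an arbitrarily small error. Under exponential weighting, this point approaches the global maximizer on the initial dither interval, provided the maximizer is unique and interior. 2) A damped point mass in dimension $n\ge2$, without position or velocity measurements, obeys a majority principle. Suppose that the signal is positive and log-Lipschitz, and that a ball of radius $r$ carries more than half of its integral over the search region. Under explicit tuning conditions, the mass comes to rest within distance $Cr$ of that ball. The constant $C$ depends only on $n$, the excess over one half, and the peak-to-mean ratio of the signal on the ball. 3) For the planar averaged system with a strictly convex zero-mean dither curve and a constant ratio of gain to amplitude decay, the majority principle holds if and only if the dither is harmonic and the ratio is one.

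## 1 Introduction

Extremum seeking optimizes an unknown function by perturbing its argument and correlating the perturbation with the measured values. The classical theory gives local convergence [2], and semi-global convergence if the objective has a single critical point [3].

A natural way to deal with local extrema is to start with a large dither amplitude and reduce it slowly. Tan, Nešić, Mareels and Astolfi [4] prove that this works under a condition on the equilibria of the averaged system at all amplitudes. Their condition holds for quartic polynomials but can fail in degree six. Sampled-data schemes [5], [6] avoid such conditions by running a numerical global optimizer, which stores measurements together with their locations.

Recent work explains the effect of a large amplitude by local averaging [7], [8]. Suttner, Ebenbauer and Dashkovskiy [1] show that the classical scheme and a source-seeking point mass both follow the gradient of a local average of the objective. Williams [9] obtains such a gradient in every dimension for locally Lipschitz objectives. The stability theorems in [1] and [9] assume global asymptotic stability of the gradient dynamics of the averaged function. As noted in [1], this can rarely be checked, and the maximizer of the average need not be that of the objective. The authors of [1] propose adaptive amplitudes as the next step, and expect that these will need prior knowledge of the shape of the objective. The question is thus where such a scheme ends up, in terms of the original function.

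In the present paper, we answer this question for one particular adaptation law. We do not let the gradient dynamics settle before reducing the amplitude. Instead, the center of oscillation moves exactly as fast as the amplitude shrinks, and both rates are proportional to the weighted measurement. The regions enclosed by the dither are then nested. In one dimension, the motion has an approximate first integral, which determines the limit point (Theorem 1). In higher dimensions, each portion of signal mass that leaves the region is paired with an almost equal portion that leaves elsewhere. A small source with more than half of the total mass therefore outlasts all its competitors (Theorem 2). The competitors may be arbitrarily numerous and higher than the source; their steepness only affects the tuning. Finally, for the planar averaged system, this property singles out the design within a natural family (Theorem 3).

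Several ingredients have known origins. Pairwise cancellation is the idea of the Boyer–Moore majority vote algorithm [10]. For a circular dither, the nesting is the Tait–Kneser theorem on osculating circles [11]. Dividing by a local mean is the normalization of the mean shift method [12], and exponential weighting for global optimization goes back at least to [13]. Output-driven amplitudes appear in [14], and source seeking by speed modulation at a constant turning rate appears in [15]. To our knowledge, the limit formula, the majority principle, and its converse are new.

## 2 Preliminaries

Both control laws below reduce to the same system. Let $u\colon\mathbb R\to\mathbb R^n$ be smooth and $2\pi$-periodic with $|u|\le1$, and let $\epsilon,\sigma>0$. For a continuous input $w>0$, consider

$$
p'=a\,u'(\tau),\qquad a'=-\epsilon\,a\,\frac w\eta,\qquad \eta'=\sigma\,(w-\eta) \tag{1}
$$

for $\tau\ge\tau_0$, with $a(\tau_0)>0$ and $\eta(\tau_0)>0$. A prime denotes $\mathrm d/\mathrm d\tau$. The center $c:=p-au$ satisfies

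$$
c'=|a'|\,u. \tag{2}
$$

Hence $|c'|\le|a'|$, so the closed balls $D(\tau)$ with center $c(\tau)$ and radius $a(\tau)$ are nested, and $p(\tau)\in D(\tau)$. Since $w/\eta=1+(\ln\eta)'/\sigma$, we also have

$$
a(\tau)=a(\tau_0)\,e^{-\epsilon(\tau-\tau_0)}\big(\eta(\tau_0)/\eta(\tau)\big)^{\epsilon/\sigma}. \tag{3}
$$

If $\inf w>0$, then $\eta\ge\min\{\eta(\tau_0),\inf w\}>0$. In this case $a\to0$ exponentially, and $p$ converges to the common point $p_\infty$ of the balls.

In our applications, $w$ is a slightly inaccurate measurement of a function $\rho$ at $p$.

**Assumption 1.** There are $R\ge a(\tau_0)$, $\Lambda\ge1/R$, and $\rho\colon D(\tau_0)\to\mathbb R_{>0}$ such that $\ln\rho$ is $\Lambda$-Lipschitz, $20\Lambda R\,\epsilon\le\sigma$, and, for all $\tau\ge\tau_0$,

$$
|\ln w(\tau)-\ln\rho(p(\tau))|\le\sigma,\qquad w(\tau)\le\eta(\tau_0).
$$

Define

$$
P(s,\tau):=c(\tau)+a(\tau)u(s),\qquad F(s,\tau):=|a'(\tau)|\,\rho(P(s,\tau)).
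$$

The key fact is that $F$ is almost symmetric within each period.

**Proposition 1.** Suppose that Assumption 1 is satisfied. Then, for all $s,\tau\ge\tau_0$ with $|s-\tau|\le2\pi$ and all $\phi\in\mathbb R$,

$$
|\ln a(s)-\ln a(\tau)|\le\sigma/2,\qquad |P(\phi,s)-P(\phi,\tau)|\le\sigma/\Lambda, \tag{4}
$$

$$
F(s,\tau)\le e^{15\sigma}F(\tau,s). \tag{5}
$$

The proof is in the Appendix. We write $\tau_k:=\tau_0+2\pi k$, $I_k:=[\tau_k,\tau_{k+1}]$, $a_k:=a(\tau_k)$, and $D_k:=D(\tau_k)$.

## 3 The limit point of a scalar extremum seeking scheme

### 3.1 Problem statement and control law

Consider a plant, with any inner feedback loop already closed, of the form

$$
\dot x=f(x,\theta),\qquad y=h(x), \tag{6}
$$

where $\theta$ and $y$ are scalar and $f,h$ are smooth. We use the plant hypotheses of [1] and [4].

**Assumption 2.** There are a smooth map $l$ and a function $\zeta\in\mathcal{KL}$ such that, for every constant $\theta$, every solution of (6) satisfies $|x(t)-l(\theta)|\le\zeta(|x(0)-l(\theta)|,t)$ for all $t\ge0$.

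The steady-state output function is $\psi:=h\circ l$. Choose a smooth weight $g\colon\mathbb R\to\mathbb R_{>0}$ and put $\rho:=g\circ\psi$. We apply $\theta=\hat\theta+a\sin\omega t$ with

$$
\dot{\hat\theta}=\epsilon\omega\,a\,\frac{g(y)}\eta\,\sin\omega t,\qquad
\dot a=-\epsilon\omega\,a\,\frac{g(y)}\eta,\qquad
\dot\eta=\sigma\omega\,(g(y)-\eta), \tag{7}
$$

and $\hat\theta(0)=\hat\theta_0$, $a(0)=R>0$. This modifies the decreasing-amplitude scheme of [4]: the output is weighted and divided by its filtered value, and it also drives the amplitude.

### 3.2 Analysis and theoretical results

Let $I:=[\hat\theta_0-R,\hat\theta_0+R]$, and let $\Lambda\ge1/R$ be a Lipschitz constant of $\ln\rho$ on $I$. The function

$$
W(\theta):=\int_{\hat\theta_0-R}^{\theta}\rho(\vartheta)\,\mathrm d\vartheta
$$

is strictly increasing. Hence there is a unique $\theta^\sharp\in I$ with

$$
W(\theta^\sharp)=\frac1{2\pi}\int_0^{2\pi}W(\hat\theta_0+R\sin s)\,\mathrm ds. \tag{8}
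$$

To handle the plant, we need a standard fact about slowly varying inputs, which is proved in the Appendix.

**Proposition 2.** Suppose that Assumption 2 is satisfied. For every compact set $X$ and every $d>0$, there are $T,v>0$ and a compact set $X'$ with the following property. If $x(0)\in X$ and the input satisfies $\theta(t)\in I$ and $|\dot\theta(t)|\le v$, then, as long as the input is defined, $x(t)\in X'$, and $|x(t)-l(\theta(t))|\le d$ for $t\ge T$.

**Theorem 1.** Suppose that Assumption 2 is satisfied. Let $X$ be compact, and let

$$
\sigma>0,\qquad 0<\epsilon\le\frac{\sigma}{20\Lambda R},\qquad \eta(0)>e^\sigma\max_I\rho .
$$

Then there is $\omega_0>0$ such that, for all $\omega\in(0,\omega_0)$ and $x(0)\in X$, the solution of (6), (7) exists for all $t\ge0$. It satisfies $a(t)\to0$, $\theta(t)\to\theta_\infty$, and $x(t)\to l(\theta_\infty)$, where $\theta_\infty\in I$ and

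$$
|W(\theta_\infty)-W(\theta^\sharp)|\le(e^{16\sigma}-1)\,R\,\max_I\rho . \tag{9}
$$

In particular, $\theta_\infty$ is arbitrarily close to $\theta^\sharp$ if $\sigma$ is sufficiently small.

*Proof.* In the time scale $\tau=\omega t$, the controller (7) is system (1) with $u=\sin$, $p=\theta$, $c=\hat\theta$, and $w=g(y)$. Thus $\theta(t)\in I$ and $|\dot\theta|\le\omega a\le\omega R$, whatever the plant does.

Choose $d>0$ such that $\theta\in I$ and $|x-l(\theta)|\le d$ imply $|\ln g(h(x))-\ln\rho(\theta)|\le\sigma$. Take $T,v,X'$ from Proposition 2 and let $\omega\le v/R$. Then $x$ stays in $X'$, so $w$ and $\eta$ stay between positive constants. The solution is therefore global, $a\to0$, and $\theta$ converges. Since $\dot\theta\to0$, we can apply Proposition 2 at late initial times, with initial set $X'$ and any tolerance. This gives $x(t)\to l(\theta_\infty)$.

Put $\tau_0:=\omega T$. As $\omega\to0$, the values of $c,a,\eta$ at $\tau_0$ tend to their initial values, uniformly in $x(0)\in X$. Hence Assumption 1 holds for small $\omega$. Define

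$$
H(\tau):=\frac1{2\pi}\int_0^{2\pi}W(P(s,\tau))\,\mathrm ds .
$$

By (2), we have $\partial_\tau P(s,\tau)=|a'(\tau)|(\sin\tau-\sin s)$. Consequently,

$$
\begin{aligned}
H(\tau_{k+1})-H(\tau_k)&=\frac1{2\pi}\iint_{I_k^2}F(s,\tau)\,(\sin\tau-\sin s)\,\mathrm ds\,\mathrm d\tau\\
&=\frac1{2\pi}\iint_{I_k^2}\big(F(s,\tau)-F(\tau,s)\big)\sin\tau\,\mathrm ds\,\mathrm d\tau .
\end{aligned}
$$

By (5), $|F(s,\tau)-F(\tau,s)|\le(e^{15\sigma}-1)|a'(\tau)|\max_I\rho$. Since $H(\tau_k)\to W(\theta_\infty)$, summation over $k$ gives

$$
|W(\theta_\infty)-H(\tau_0)|\le(e^{15\sigma}-1)\,R\,\max_I\rho .
$$

Finally, $H(\tau_0)\to W(\theta^\sharp)$ as $\omega\to0$, which proves (9). ∎

**Corollary 1.** Suppose that $\psi$ has a unique global maximizer $\theta^*$ on $I$, and that $\theta^*$ lies in the interior of $I$. For $g(y)=e^{\beta y}$, we have $\theta^\sharp\to\theta^*$ as $\beta\to\infty$.

*Proof.* The increasing function $W/W(\hat\theta_0+R)$ tends to $0$ on the left of $\theta^*$ and to $1$ on the right. By (8) and dominated convergence, its value at $\theta^\sharp$ tends to

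$$
\frac1\pi\arccos\frac{\theta^*-\hat\theta_0}R\in(0,1). \tag{10}
$$

This forces $\theta^\sharp\to\theta^*$. ∎

Theorem 1 and Corollary 1 give practical convergence to the global maximizer, with no hypothesis on the other critical points of $\psi$ or on those of its local averages.

### 3.3 Example

The function $\psi(\theta)=-\theta^4+\frac8{15}\theta^3+\frac65\theta^2+10$ from [1], [4] has a local maximizer at $-0.6$ and its global maximizer at $1$, where $\psi''(1)=-6.4$. For $\hat\theta_0=-1$ and $R=4$, the level (10) equals $1/3$. By Laplace's method, the distribution with density proportional to $e^{\beta\psi}$ is asymptotically normal with variance $1/(6.4\beta)$. Hence

$$
\theta^\sharp=1+\frac{z_{1/3}}{\sqrt{6.4\,\beta}}+o(\beta^{-1/2}),
$$

where $z_{1/3}\approx-0.43$ is the $1/3$-quantile of the standard normal distribution.

## 4 A majority principle for source seeking with a double integrator

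### 4.1 Problem statement and control law

Consider the point mass

$$
m\ddot q=-\kappa\dot q+f,\qquad y=\psi(q), \tag{11}
$$

in $\mathbb R^n$, $n\ge2$, with $m,\kappa>0$. Only $y$ is measured. Choose a weight $g$ such that $\rho:=g\circ\psi$ is positive. For a positive signal, the basic choice is $g(y)=y$. We call $\mu(E):=\int_E\rho$ the *signal mass* of a set $E$.

We apply the force

$$
f=b\,u'(\omega t),\qquad \dot b=-\epsilon\omega\,b\,\frac{g(y)}\eta,\qquad \dot\eta=\sigma\omega\,(g(y)-\eta), \tag{12}
$$

with $b(0)>0$. In the plane, we take $u=[\cos,\sin]^\top$. Then (12) is a uniformly rotating force that is reduced faster where the signal is strong. In general, the dither has to cover the unit sphere almost uniformly.

**Assumption 3.** The dither $u$ is smooth and $2\pi$-periodic, with $|u|=1$ and $|u'|\le U$ for some $U\ge1$. There is a measurable $2\pi$-periodic map $\hat u$ with $|u-\hat u|\le\delta$ that maps the uniform distribution on a period to the uniform distribution on the unit sphere.

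For the circle, this holds with $\delta=0$ and $U=1$. For $n\ge3$, it can be met for every $\delta>0$ as follows. Divide the sphere into finitely many small cells of positive area, and take a closed walk through adjacent cells that visits all of them. Give each cell a total time proportional to its area. During each visit, let $\hat u$ be uniformly distributed over the cell, and let $u$ move smoothly near it.

### 4.2 Analysis and theoretical results

Define

$$
p:=q+\frac m\kappa\,\dot q,\qquad a:=\frac b{\kappa\omega},\qquad R:=a(0).
$$

Then $\dot p=f/\kappa$. In the time scale $\tau=\omega t$, the variables $p,a,\eta$ therefore satisfy (1) exactly, with $\tau_0=0$ and $w=\rho(q)$. In particular, the matching relation (2) holds although (12) contains neither $m$ nor $\kappa$.

We call $D_0$ the *search ball*, and we denote the concentric ball of radius $2R$ by $D_0^+$. To center $D_0$ at the starting point of a mass at rest, one first applies the constant force $b(0)u(0)$ for a time $1/\omega$. The speed after this maneuver is at most $\omega R$.

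**Theorem 2.** Suppose that Assumption 3 is satisfied. Let $S\subset D_0$ be a closed set contained in a ball $B$ of radius $r\le R$. Suppose that $\ln\rho$ is $\Lambda$-Lipschitz on $D_0^+$, where $\Lambda\ge1/r$. Let

$$
0<\sigma\le\frac1{50},\qquad
0<\epsilon\le\frac\sigma{20\Lambda R},\qquad
\delta\le\frac\sigma{\Lambda R},\qquad
0<\omega\le\frac{\kappa\,\sigma}{m\,U\Lambda R}, \tag{13}
$$

and let $|\dot q(0)|\le\omega RU$ and $\eta(0)\ge\max_{D_0^+}\rho$. Then the solution of (11), (12) satisfies $f(t)\to0$, $\dot q(t)\to0$, and $q(t)\to q_\infty$. If

$$
\Gamma:=\mu(S)-e^{(n+18)\sigma}\mu(D_0\setminus S)>0,
$$

then

$$
\operatorname{dist}(q_\infty,S)\le5n\,r\,\frac{\operatorname{vol}(B)\max_S\rho}\Gamma . \tag{14}
$$

In particular, suppose that $S=B$, that $\mu(S)\ge\chi\,\mu(D_0)$ with $\chi>\frac12$, and that $\max_S\rho$ is at most $K$ times the mean of $\rho$ on $S$. If $\sigma$ is so small that $e^{(n+18)\sigma}(1-\chi)\le\frac12$, then

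$$
\operatorname{dist}(q_\infty,S)\le\frac{5nK}{\chi-\frac12}\,r . \tag{15}
$$

*Proof.* **Step 1: Reduction to Proposition 1.** Since $|f|\le\kappa\omega RU$, equation (11) gives $|\dot q|\le\omega RU$ at all times. Hence

$$
|p-q|\le\frac m\kappa\,\omega RU\le\frac\sigma\Lambda<R .
$$

As $p\in D_0$, the position $q$ stays in a compact subset of the interior of $D_0^+$. The solution is therefore global, and Assumption 1 holds. By (3), $f\to0$. Thus $\dot q\to0$ and $q\to q_\infty:=p_\infty$.

**Step 2: The mass lost in one period.** Let $A_n$ be the area of the unit sphere. By (2), the boundary point $c+a\nu$ of $D(\tau)$ moves inward with normal speed

$$
|a'|\,(1-\nu^\top u)=\tfrac12|a'|\,|\nu-u|^2 .
$$

Put $\hat P(s,\tau):=c(\tau)+a(\tau)\hat u(s)$. For smooth $\varphi$, the transport theorem and Assumption 3 give

$$
\int_{D_k\setminus D_{k+1}}\varphi=\frac{A_n}{4\pi}\iint_{I_k^2}\varphi(\hat P(s,\tau))\,|a'(\tau)|\,a(\tau)^{n-1}\,|\hat u(s)-u(\tau)|^2\,\mathrm ds\,\mathrm d\tau .
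$$

Both sides define finite Borel measures, so the identity extends to bounded Borel functions. For every Borel set $E$, it follows that

$$
\mu\big(E\cap(D_k\setminus D_{k+1})\big)=\iint_{I_k^2}\mathbf 1_E(\hat P(s,\tau))\,Q(s,\tau)\,\mathrm ds\,\mathrm d\tau, \tag{16}
$$

where

$$
Q(s,\tau):=\frac{A_n}{4\pi}\,\rho(\hat P(s,\tau))\,|a'(\tau)|\,a(\tau)^{n-1}\,|\hat u(s)-u(\tau)|^2 .
$$

Call a pair $(s,\tau)\in I_k^2$ *far* if $a_k|u(s)-u(\tau)|>2.1\,r$, and *near* otherwise. Both classes are invariant under the exchange of $s$ and $\tau$.

**Step 3: Far pairs cancel against mass outside $S$.** By (13), we have $|\hat P-P|\le R\delta\le\sigma/\Lambda\le\sigma r$. Together with (4), this gives

$$
|\hat P(s,\tau)-P(s,\tau_k)|\le2\sigma r .
$$

For a far pair, the points $\hat P(s,\tau)$ and $\hat P(\tau,s)$ are thus more than $(2.1-4\sigma)r>2r$ apart. At most one of them lies in $S$.

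Next we compare $Q(s,\tau)$ with $Q(\tau,s)$ for a far pair.

- By (5) and $|\hat P-P|\le\sigma/\Lambda$, the factors $\rho(\hat P)|a'|$ have ratio at most $e^{17\sigma}$.
- By (4), the factors $a^{n-1}$ have ratio at most $e^{(n-1)\sigma/2}$.
- The number $\lambda:=\delta/|u(s)-u(\tau)|$ is at most $\sigma/2.1$. Hence the last factors have ratio at most $(1+\lambda)^2/(1-\lambda)^2\le e^{2\sigma}$.

Therefore $Q(s,\tau)\le e^{(n+18)\sigma}Q(\tau,s)$. Exchanging $s$ and $\tau$ and using (16), we obtain

$$
\iint_{\text{far}}\mathbf 1_S(\hat P)\,Q\ \le\ e^{(n+18)\sigma}\,\mu\big((D_k\setminus D_{k+1})\setminus S\big). \tag{17}
$$

**Step 4: Near pairs remove little mass.** For a near pair, $a(\tau)|\hat u(s)-u(\tau)|\le2.12\,r$. Hence

$$
\tfrac12|\hat u(s)-u(\tau)|^2\le\frac{9\,r^2}{4\,a(\tau)^2}.
$$

For fixed $\tau$, the quantity

$$
\frac{A_n}{2\pi}\,a(\tau)^{n-1}\int_{I_k}\mathbf 1_S(\hat P(s,\tau))\,\mathrm ds
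$$

is the area of $S\cap\partial D(\tau)$. This set lies in the boundary of the convex set $B\cap D(\tau)\subset B$. Surface area is monotone under inclusion of convex sets, so the area is at most $A_nr^{n-1}=n\operatorname{vol}(B)/r$. With $C_S:=\frac94\,n\,r\operatorname{vol}(B)\max_S\rho$, we get

$$
\iint_{\text{near}}\mathbf 1_S(\hat P)\,Q\ \le\ C_S\int_{I_k}\frac{|a'|}{a^2}\,\mathrm d\tau=C_S\Big(\frac1{a_{k+1}}-\frac1{a_k}\Big). \tag{18}
$$

**Step 5: Conclusion.** Summing (17) and (18) over the first $k$ periods yields

$$
\mu(S\cap D_k)\ \ge\ \Gamma-\frac{C_S}{a_k}.
$$

Thus $D_k$ meets $S$ whenever $a_k>C_S/\Gamma$. If $R\le C_S/\Gamma$, then (14) follows from $\operatorname{dist}(q_\infty,S)\le2R$. Otherwise, let $k$ be the last index with $a_k>C_S/\Gamma$. Since $q_\infty\in D_k$, estimate (4) gives

$$
\operatorname{dist}(q_\infty,S)\le2a_k\le2e^{\sigma/2}a_{k+1}\le2e^{\sigma/2}\,C_S/\Gamma .
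$$

This implies (14), because $\frac92e^{\sigma/2}<5$. Under the additional hypotheses, $\Gamma\ge(\chi-\frac12)\mu(D_0)$ and $\operatorname{vol}(B)\max_S\rho\le K\mu(D_0)$, which gives (15). ∎

The threshold $\frac12$ cannot be lowered for any controller, since two distant small sets can each carry almost half of the mass. With an exponential weight, the majority principle locates the pointwise maximum.

**Corollary 2.** Let $\psi\in C^2(\mathbb R^n)$ have a unique global maximizer $q^*$ on $D_0$. Suppose that $q^*$ is an interior point with negative definite Hessian. Let $L$ be a Lipschitz constant of $\psi$ on $D_0^+$. Then there is $C>0$ such that, for all sufficiently large $\beta$, the weight $g(y)=e^{\beta y}$ and any tuning as in Theorem 2 with $\Lambda=\beta L$ give $|q_\infty-q^*|\le C\beta^{-1/2}$.

*Proof.* There are $c_1,c_2>0$ such that $c_1|q-q^*|^2\le\psi(q^*)-\psi(q)\le c_2|q-q^*|^2$ on $D_0$. Let $S$ be the ball of radius $r=k\beta^{-1/2}$ about $q^*$, with $k$ fixed. For large $\beta$, we have $S\subset D_0$ and $\Lambda\ge1/r$, and

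$$
\Gamma\ge\rho(q^*)\,\beta^{-n/2}\Big(\int_{|z|\le k}e^{-c_2|z|^2}\mathrm dz-e^{(n+18)/50}\int_{|z|>k}e^{-c_1|z|^2}\mathrm dz\Big).
$$

Choose $k$ so large that the bracket is positive. Then the fraction in (14) is bounded independently of $\beta$. ∎

**Remark 1 (search effort).** The mass sweeps the whole search ball. In the plane, its path length is optimal up to a logarithmic factor in the following sense.

Take $\epsilon=\sigma/(20\Lambda R)$ and $\eta(0)=e^{4\Lambda R}\rho(q(0))$, which is admissible in Theorem 2. Then $\eta(0)/\eta\le e^{8\Lambda R}$, and (3) gives $a\le e^{2/5}Re^{-\epsilon\tau}$. By (11), the path length is at most

$$
\frac m\kappa|\dot q(0)|+\int_0^\infty a\,\mathrm d\tau\le31\,\Lambda R^2/\sigma .
$$

For a lower bound, let $N:=\Lambda R$ be large. Consider the signals $\rho_z(q):=\max\{1,N^3e^{-\Lambda|q-z|}\}$, where $z$ ranges over the disk of radius $R/2$ concentric with $D_0$. For the disk $S$ of radius $3/\Lambda$ about $z$ and $\sigma=1/50$, direct integration gives $\Gamma\ge3N^3/\Lambda^2$. Theorem 2 therefore locates $z$ up to $O(1/\Lambda)$.

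Now let a deterministic strategy, which sees only the signal along its path, reach this accuracy for all $z$ with length at most $\mathcal L$. Run it on the constant signal $1$, and truncate the path at length $2\mathcal L$. Every $z$ must lie within $3\ln N/\Lambda$ of this path. Otherwise the run on $\rho_z$ would follow the same path, and it would either be too long or end too far from $z$. Comparing areas shows that $\mathcal L$ is at least a constant times $\Lambda R^2/\ln N$.

### 4.3 Example

Let $n=2$, $g(y)=y$, and $\sigma=1/100$. Suppose that a disk $S$ of radius $r$ carries two thirds of the signal mass in the search disk, and that the peak of the signal on $S$ is at most twice its mean there. With the tuning of Theorem 2, estimate (14) gives $\operatorname{dist}(q_\infty,S)\le52\,r$. This bound is the same for every $R$. The remaining third of the mass may form any number of peaks that are higher than the source.

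The signal $\psi(q)=(6+\cos3q_1+\cos3q_2)\,e^{-|q|^2/25}$ from [1] has its unique global maximizer at the origin, with Hessian $-9.64$ times the identity. Corollary 2 applies to every search disk that contains the origin in its interior. No local average has to be examined.

## 5 Necessity of a harmonic dither and a matched gain

### 5.1 Problem statement and control law

The method of [1] allows the dither to run along the boundary of a user-prescribed region $M$. We now ask which regions and gains lead to a majority principle. This section concerns the planar averaged system only.

Let $M\subset\mathbb R^2$ be compact and strictly convex with smooth boundary. Let $u$ be a smooth, zero-mean, $2\pi$-periodic curve with $u'\ne0$ that runs once counterclockwise along $\partial M$ in each period. Then $0$ is an interior point of $M$. We measure at $c+au$ and replace (2) by

$$
c'=\gamma\,|a'|\,u,
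$$

where $\gamma\ge0$ is the ratio of gain to amplitude decay. Averaging $c'$ and $a'$ over a period, with the states frozen, and taking their quotient gives

$$
\frac{\mathrm d\bar c}{\mathrm da}=-\gamma\,v(\bar c,a),\qquad \bar c(1)=0, \tag{19}
$$

where $v:=G/Z$ and

$$
G(c,a):=\int_0^{2\pi}\rho(c+au(\tau))\,u(\tau)\,\mathrm d\tau,\qquad
Z(c,a):=\int_0^{2\pi}\rho(c+au(\tau))\,\mathrm d\tau .
$$

For smooth $\rho>0$, the field $v$ is smooth and takes values in $M$. Hence $\bar c$ is defined on $[0,1]$, and $\bar c(0)$ is the final position.

**Remark 2.** For the unit circle, $G=\pi a\nabla\bar\rho_a$, where $\bar\rho_a$ is the disk average used in [1]. A large $\gamma$ thus corresponds to following the gradient of the local average while slowly reducing the amplitude. The value $\gamma=1$ is distinguished by the identity $\partial_aZ=\operatorname{div}_cG$. It says that the flow of (19) then transports the density $Z(\cdot,1)$ to $2\pi\rho$. This is the continuity equation behind Moser's method [16] and flow matching [17]. Its one-dimensional version is the origin of (8).

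**Definition 1.** The pair $(u,\gamma)$ satisfies the *majority principle* if, for all $\chi>\frac12$, $K\ge1$, and $d>0$, there is $r_0>0$ such that the following holds. Whenever $\rho>0$ is smooth and integrable and $S\subset M$ is a closed disk of radius $r\le r_0$ with

$$
\mu(S)\ge\chi\,\mu(\mathbb R^2),\qquad \pi r^2\max_S\rho\le K\mu(S),
$$

the solution of (19) satisfies $\operatorname{dist}(\bar c(0),S)\le d$.

### 5.2 Analysis and theoretical results

**Theorem 3.** The pair $(u,\gamma)$ satisfies the majority principle if and only if $\gamma=1$ and $u(\tau)=A[\cos\tau,\sin\tau]^\top$ for an invertible matrix $A$. If $\gamma\ne1$, then the conclusion of Definition 1 fails for every $\chi\in(\frac12,1)$ and suitable $K,d$.

*Proof.* Fix a smooth function $\varphi\ge0$ with support in the unit disk, integral one, and $\varphi(0)>0$. The *unit bump* on the disk with center $z$ and radius $r$ is $r^{-2}\varphi((\cdot-z)/r)$. Fix also a smooth, positive, integrable function $\rho_0$ that equals $1$ on $M$. All counterexamples below contain a background $\varsigma\rho_0$ with small $\varsigma>0$. They satisfy the peak-to-mean condition with $K$ independent of $r$.

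Let $j$ be the Minkowski functional of $M$. Put $z_0:=u(0)/2$ and

$$
\Phi(a):=j(z_0-\bar c(a))-a .
$$

Then $\Phi(1)=-\frac12$, and $\Phi(a)=0$ if and only if $z_0$ lies on the curve $\bar c(a)+a\,\partial M$.

**Step 1: $\gamma<1$.** Let $S$ have center $z_0$, and let $\rho$ be the unit bump on $S$ plus the background. For $a<\tilde a$, we have $\bar c(a)-\bar c(\tilde a)\in\gamma(\tilde a-a)M$. Hence the dither curve stays in $M$, and sublinearity of $j$ gives

$$
\Phi(a)-\Phi(\tilde a)\ge(1-\gamma)(\tilde a-a).
$$

The curve meets $S$ only if $|\Phi(a)|=O(r)$, which confines $a$ to an interval of length $O(r)$. For all other $a$, the signal is constant on the curve, so $v=0$. Therefore $|\bar c(0)|=O(r)$, although $S$ is centered at $z_0\ne0$ and its share of the mass tends to one as $\varsigma\to0$.

**Step 2: $\gamma>1$.** Let $S$ have center $0$ and a small radius $r$. Let $\rho$ be the sum of the unit bump on $S$, the background, and the spike $\varsigma^{-3/2}\varphi((\cdot-z_0)/\varsigma)$. The spike has mass $\varsigma^{1/2}$, so the share of $S$ tends to one as $\varsigma\to0$. Fix $a_1\in(0,1)$ with $(1+\gamma)a_1\max|u|\le|z_0|/2$.

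Suppose that $\Phi(a)=0$ for some $a\in[a_1,1]$, say $z_0=\bar c(a)+au(s)$. The spike contributes at least a constant times $\varsigma^{-1/2}$ to $Z$, and only at phases with $|u(\tau)-u(s)|\le\varsigma/a_1$. For fixed $r$, the other contributions are bounded. Thus $v=u(s)+o(1)$ as $\varsigma\to0$, uniformly in $a$ and $s$. Since $\nabla j(u(s))^\top u(s)=1$, we get

$$
\frac{\mathrm d\Phi}{\mathrm da}=\gamma\,\nabla j(u(s))^\top v-1=\gamma-1+o(1)>0 .
$$

This is impossible at the largest zero of $\Phi$, because $\Phi(1)<0$. Hence $\Phi(a_1)<0$ for small $\varsigma$. It follows that $|\bar c(0)-z_0|\le(1+\gamma)a_1\max|u|\le|z_0|/2$, so $\bar c(0)$ stays away from $S$ as $r\to0$.

**Step 3: Mass balance for $\gamma=1$.** The regions $M(a):=\bar c(a)+aM$ are now nested. Define

$$
\ell(s,\tau):=\det\big(u(s)-u(\tau),\,u'(s)\big).
$$

Convexity and Taylor's formula give $0\le\ell(s,\tau)\le C|u(s)-u(\tau)|^2$. Here and below, $C$ denotes constants that depend only on $u$. For $a_1\in(0,1)$ and Borel sets $E,E'$, put

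$$
L(E,E'):=\int_{a_1}^1\frac aZ\iint_{[0,2\pi]^2}(\mathbf 1_E\rho)(\bar c+au(s))\,(\mathbf 1_{E'}\rho)(\bar c+au(\tau))\,\ell(s,\tau)\,\mathrm ds\,\mathrm d\tau\,\mathrm da .
$$

The boundary of $M(a)$ sweeps the area element $a\det(u(s)-v,u'(s))\,\mathrm ds\,\mathrm da$. Inserting $v=G/Z$ and arguing as for (16), we find

$$
\mu\big(E\cap(M\setminus M(a_1))\big)=L(E,\mathbb R^2). \tag{20}
$$

Let $S$ be a disk of radius $r$. If both points in the integrand lie in $S$, then $\ell\le Cr^2/a^2$. Moreover, the part of $\partial M(a)$ in $S$ has length at most $2\pi r$. Bounding the remaining $\tau$-integral by $Z$ gives

$$
L(S,S)\le C\,r^3\max_S\rho\,/\,a_1 . \tag{21}
$$

**Step 4: Harmonic dithers.** If $u=A[\cos,\sin]^\top$, then $\ell(s,\tau)=\det A\,(1-\cos(s-\tau))$ is symmetric. Hence $L(S,S^c)=L(S^c,S)\le\mu(S^c)$. In the setting of Definition 1, (20) and (21) give

$$
\mu(S\cap M(a_1))\ge\mu(S)\Big(2-\frac1\chi-\frac{CKr}{a_1}\Big).
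$$

Fix $a_1$ with $a_1\operatorname{diam}M\le d$. For small $r$, the region $M(a_1)$ meets $S$, and it contains $\bar c(0)$. This proves the majority principle.

**Step 5: The majority principle forces $\ell$ to be symmetric.** Suppose that $\ell$ is not symmetric. Then there are $k\in(0,1)$ and disjoint neighborhoods $J_1,J_2$ of two phases $s_1,s_2$ such that

$$
\ell(s,\tau)\le k\,\ell(\tau,s)\qquad\text{for }s\in J_2,\ \tau\in J_1 .
$$

Let $S_i\subset M$ be the disk of radius $r$ that touches $\partial M$ at $u(s_i)$. We have $|\bar c(a)+au(s)-u(s)|\le(1-a)\operatorname{diam}M$ for every signal. We can therefore fix $a_1$ so close to $1$ that, for all small $r$ and all $a\in[a_1,1]$, the inclusion $\bar c(a)+au(s)\in S_i$ implies $s\in J_i$.

Let $\rho$ be the unit bump on $S_1$, plus $(1+k)/2$ times the unit bump on $S_2$, plus the background with $\varsigma=r$. As $r\to0$, the share of $S_1$ tends to $2/(3+k)>\frac12$. By (20), the mass that $S_2$ loses consists of three terms:

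$$
\begin{aligned}
L(S_2,S_2)&=O(r),\\
L\big(S_2,(S_1\cup S_2)^c\big)&\le2\pi\varsigma\max\ell=O(r),\\
L(S_2,S_1)&\le k\,L(S_1,S_2)\le k\,\mu(S_1)=k+O(r).
\end{aligned}
$$

For small $r$, their sum is less than $(1+k)/2\le\mu(S_2)$. Thus $M(a_1)$ meets $S_2$.

Write $M(a_1)=a_1M+(1-a_1)z$ with $z\in M$. This set comes within $2r$ of the extreme point $u(s_2)$ of $M$, so $z\to u(s_2)$ as $r\to0$. The limit set $a_1M+(1-a_1)u(s_2)$ is compact and does not contain the extreme point $u(s_1)$. Hence $\bar c(0)\in M(a_1)$ stays away from $S_1$, and the majority principle fails.

**Step 6: A symmetric $\ell$ comes from a harmonic dither.** Symmetry means that

$$
\det\big(u(s)-u(\tau),\,u'(s)+u'(\tau)\big)=0\qquad\text{for all }s,\tau .
$$

Since $u$ and $u'$ have zero mean, averaging over $\tau$ shows that $\det(u(s),u'(s))$ is constant. The identity then reduces to

$$
\det(u(\tau),u'(s))=\det(u(s),u'(\tau)).
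$$

Take two values of $\tau$ at which the vectors $u(\tau)$ are linearly independent. Solving for $u'(s)$ gives $u'=\Omega u$ with a constant matrix $\Omega$. The curve $u$ spans the plane and has minimal period $2\pi$, so $\Omega$ has eigenvalues $\pm i$. Therefore $u(\tau)=u(0)\cos\tau+u'(0)\sin\tau$. ∎

## 6 Conclusions and outlook

Matching the gain to the decay of the amplitude makes the outcome of extremum seeking predictable from the original objective function. In one dimension, the limit is approximately the explicit quantile (8). In higher dimensions, a small source that carries more than half of the signal mass is found with the accuracy (15). The prior knowledge needed for this consists of a search radius, bounds on $\Lambda$ and on the plant time constant, and a lower bound on the majority margin. The number and arrangement of the local extrema do not enter.

The schemes perform a single search and then stop, so they do not track a moving source. It remains open whether several interacting vehicles can locate all sources above a smaller share of the mass, and whether Theorem 3 extends to arbitrary demodulation signals.

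## Appendix: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Define

$$
J(\tau):=\int_\tau^{\tau+2\pi}\frac w\eta=2\pi+\frac1\sigma\ln\frac{\eta(\tau+2\pi)}{\eta(\tau)} .
$$

We first show that $J<10$ on $[\tau_0,\infty)$. Since $w\le\eta(\tau_0)$, we have $\eta\le\eta(\tau_0)$, and thus $J(\tau_0)\le2\pi$. Suppose that $J\le10$ on $[\tau_0,\tau^*]$. For $\tau$ in this interval, (1) and (2) give

$$
|p(\tau+2\pi)-p(\tau)|\le2\big(a(\tau)-a(\tau+2\pi)\big)\le20\,\epsilon R\le\sigma/\Lambda .
$$

By Assumption 1, it follows that $w(\tau+2\pi)\le e^{3\sigma}w(\tau)$. The function $\xi(\tau):=\eta(\tau+2\pi)-e^{3\sigma}\eta(\tau)$ therefore satisfies $\xi'\le-\sigma\xi$ and $\xi(\tau_0)<0$. Hence $\xi<0$, which means $J<2\pi+3<10$ on $[\tau_0,\tau^*]$. By continuity, $J$ never reaches $10$.

Now let $|s-\tau|\le2\pi$. The bound on $J$ gives

$$
|\ln a(s)-\ln a(\tau)|\le10\epsilon\le\sigma/2,\qquad
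|a(s)-a(\tau)|\le10\,\epsilon R .
$$

Together with (2), this proves (4). From $(\ln\eta)'=\sigma(w/\eta-1)$, we also get $|\ln\eta(s)-\ln\eta(\tau)|\le10\sigma$. Finally, write

$$
F(s,\tau)=\epsilon\,w(s)\,w(\tau)\cdot\frac{a(\tau)}{\eta(\tau)}\cdot\frac{\rho(P(s,\tau))}{w(s)} .
$$

The first factor is symmetric. The second changes by a factor of at most $e^{10.5\sigma}$ when $s$ and $\tau$ are exchanged. Since $P(s,s)=p(s)$, the third lies in $[e^{-2\sigma},e^{2\sigma}]$ by (4) and Assumption 1. This proves (5). ∎

**Proof of Proposition 2.** Let $r_0\ge d$ be an upper bound for $|x-l(\theta)|$ on $X\times I$. Choose $T>0$ with $\zeta(r_0,T)\le d/3$, and put

$$
X':=\{x:\operatorname{dist}(x,l(I))\le\zeta(r_0,0)+d\}.
$$

Let $L$ be a Lipschitz constant of $f$ on $X'\times I$ and of $l$ on $I$. Choose $v>0$ such that $2Tv\,e^{2LT}\le d/3$ and $2TLv\le d/3$.

Suppose that $|x(t_0)-l(\theta(t_0))|\le r_0$. Let $\tilde x$ be the solution that starts from $x(t_0)$ with the input frozen at $\theta(t_0)$. By Assumption 2, it stays within $\zeta(r_0,0)$ of $l(\theta(t_0))$, and within $d/3$ from time $t_0+T$ on.

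On $[t_0,t_0+2T]$, we have $|\theta(t)-\theta(t_0)|\le2Tv$. Gronwall's inequality gives $|x-\tilde x|\le d/3$ as long as $x\in X'$. Hence $x$ does not leave $X'$ on this interval. Moreover, $|l(\theta(t))-l(\theta(t_0))|\le d/3$, so

$$
|x(t)-l(\theta(t))|\le d\le r_0\qquad\text{for }t\in[t_0+T,\,t_0+2T].
$$

Applying this successively with $t_0=0,T,2T,\dots$ proves the claim. ∎
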